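# An optimal iterative algorithm for fixed point problems of demimetric mappings with an unknown, not necessarily positive, operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study self-mappings $S$ of a real Hilbert space that satisfy $\langle\zeta-\zeta^*,M(\zeta-S\zeta)\rangle\ge c\|\zeta-S\zeta\|^2$ with $\|M\|\le1$. The linear operator $M$ is unknown and need not be positive or self-adjoint, so $\zeta^*$ may be repelling. We assume that a defect $\delta(M)$ is finite. It vanishes for positive $M$, and it is at most $2k$ if $M$ is self-adjoint with a $k$-dimensional negative subspace. Our algorithm replaces the translations of Mann's iteration by rotations of a sphere. Given $c$ and a bound on the distance to $\zeta^*$, it finds a relative residual $O(c^{-1}\sqrt{(\delta(M)+1)/n})$ in $n$ evaluations. Suppose also that $\|\zeta-\zeta^*\|\le\tau\|\zeta-S\zeta\|$ with known $\tau$, and put $\kappa=\tau/c$. Then a variant converges strongly and reduces the residual by a factor $\varepsilon\le1/2$ in $O(\kappa^2(\delta(M)+\log(1/\varepsilon)))$ evaluations. In infinite dimension, both bounds are optimal among deterministic methods up to absolute constants, the first for $n\ge\delta(M)$ and the second for $\kappa\ge10$.

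**Keywords:** fixed point problem; demimetric mapping; indefinite preconditioner; strong convergence; oracle complexity

**Mathematics Subject Classification:** 47H10, 47J25, 65J15, 68Q25

## 1. Introduction

Let $H$ be a real Hilbert space and $S:H\to H$. The fixed point problem is

$$\text{find }\zeta^*\in H\text{ such that }S\zeta^*=\zeta^*.\tag{1.1}$$

Its basic algorithm is Mann's iteration [1],

$$\zeta_{n+1}=\zeta_n-\lambda_n(\zeta_n-S\zeta_n),\qquad\lambda_n>0.\tag{1.2}$$

A monotone inclusion $0\in(A+B)\zeta$ takes the form (1.1) through forward-backward splitting [2]. Lorenz and Pock [3] and Dixit et al. [4] studied inertial methods for the preconditioned operator

$$J=(I+\lambda M^{-1}B)^{-1}(I-\lambda M^{-1}A).\tag{1.3}$$

Here $M$ is self-adjoint and positive, $A$ is $M$-cocoercive and $B$ is maximal monotone. For $\lambda\in(0,1]$, the operator $J$ is nonexpansive in the $M$-norm. Anjali et al. [5] carried Takahashi's demimetric mappings [6] over to this geometry through the condition

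$$\langle\zeta-\zeta^*,M(\zeta-S\zeta)\rangle\ge\tfrac{1-\xi}{2}\|\zeta-S\zeta\|_M^2,\qquad\xi<1.\tag{1.4}$$

They proposed an inertial viscosity method for a common fixed point of $J$ and finitely many such mappings. In their method, the steps involving the demimetric mappings never use $M$. They need only that a positive $M$ exists. This raises the question of the present paper: how much of the positivity is necessary, and what does its failure cost? A single negative eigenvalue already defeats (1.2), as $S\zeta=2\zeta$ and $M=-1$ show.

Unstable fixed points have a literature of their own. For linear problems, GMRES tolerates outlying eigenvalues [7]. The recursive projection method [8] stabilizes a smooth iteration locally, and the method of [9] tries a list of orthogonal transformations of the residual. Gentlest ascent dynamics [10] reflects an estimated unstable direction, but methods of this type can cycle [11]. Adaptive control deals with unknown signs by searching over gains [12,13]. The recent global analysis of Anderson acceleration in [14] concerns contractions.

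The closest results learn the unknown geometry. Daskalakis, Farina and Zhang [15, Theorem 4.3] handle contractions for an unknown convex potential, in time polynomial in the dimension and in the number of features describing the potential. Jiang and Mokhtari [16] use online matrix learning for monotone equations. Like [15], we exploit that each evaluation gives a linear inequality in the unknown parameters. Our counting argument follows that of the perceptron [17]. Its usual form, however, would involve the Hilbert–Schmidt distance from $M$ to an initial guess, which is generally infinite even for positive $M$. We avoid this by working with orthogonal operators, so that only the failure of positivity is charged.

The contributions of this paper are the following.

- We define the defect $\delta(M)$ and give an iteration, independent of $M$, whose squared relative residuals have sum at most $6(\delta(M)+1)/c^2$. It needs $c$ and a bound on the distance to $\zeta^*$, but no continuity of $S$ (Theorem 3.1).
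- Under an error bound with known constant, we obtain strong convergence in $O(\kappa^2(\delta(M)+\log(1/\varepsilon)))$ evaluations, in any dimension. The loss of positivity thus has an additive cost, independent of the accuracy (Theorem 3.2).
- We prove matching lower bounds for deterministic methods in infinite dimension. For self-adjoint $M$ with $k$ negative eigenvalues and $\kappa\ge77\log(ek)$, the term $k\kappa^2$ is optimal up to a factor $O(\log^2(ek))$ (Theorem 3.3).

To our knowledge, no global, dimension-free bound polynomial in $\kappa$ and $\delta(M)$ was previously available for this class.

## 2. Preliminaries

Throughout, $F=I-S$ and $(a\otimes b)h=\langle b,h\rangle a$. The trace norm and Hilbert–Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$. A positive operator is bounded, self-adjoint and positive semidefinite.

**Definition 2.1.** The *defect* of a bounded linear operator $M$ on $H$ is

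$$\delta(M)=\sup\{\operatorname{tr}(M^*(Q-I)):\ \|Q\|\le1,\ Q-I\text{ has finite rank}\}\in[0,\infty].$$

In finite dimension it is the sum of the singular values of $M$ minus its trace.

**Definition 2.2.** Let $\mathbb H=H\oplus\mathbb R$ and $o=(0,1)$, and identify $H$ with $H\oplus\{0\}$. For a unit vector $v\in H$, the rotation $R(v,\theta)$ of $\mathbb H$ fixes $\{o,v\}^\perp$ and acts by

$$o\mapsto\cos\theta\,o-\sin\theta\,v,\qquad v\mapsto\cos\theta\,v+\sin\theta\,o.$$

**Lemma 2.1.** *Let $P$ be positive.*

(i) *$\delta(P+K)\le2\|K\|_1$ for every trace class $K$. In particular, $\delta(P)=0$.*

(ii) *$\delta(P(I+L))\le\frac12\|P\|\|L\|_2^2$ for every Hilbert–Schmidt $L$.*

(iii) *If $M=M^*$, $\|M\|\le1$ and the negative spectral subspace of $M$ has dimension $k$, then $\delta(M)\le2k$.*

*Proof.* Let $Q$ be as in Definition 2.1 and put $D=Q-I$. The inequality $QQ^*\le I$ reads $D+D^*+DD^*\le0$. Hence

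$$\operatorname{tr}(PD)\le-\tfrac12\|P^{1/2}D\|_2^2.$$

Part (i) follows because $\|D\|\le2$. For (ii), add

$$\operatorname{tr}(L^*PD)\le\tfrac12\|P^{1/2}L\|_2^2+\tfrac12\|P^{1/2}D\|_2^2.$$

For (iii), apply (i) to the positive and negative parts of $M$. ∎

The next lemma is needed only for the self-adjoint lower bound. The matrices in it are classical; see [18] for their singular values.

**Lemma 2.2.** *The matrix $C_j=[\,1/(i-l+\frac12)\,]_{i,l=1}^j$ satisfies $\|C_j\|\le\pi$ and $\pi\|C_j^{-1}\|\le11\log(ej)$.*

*Proof.* The numbers $1/(\pi(r+\frac12))$, $r\in\mathbb Z$, are the Fourier coefficients of a function of modulus one. This gives the first bound.

Cauchy's inversion formula gives $(C_j^{-1})_{li}=a_lb_i/(i-l+\frac12)$, where

$$a_l=\frac12\prod_{r=1}^{l-1}\Big(1-\frac1{2r}\Big)\prod_{r=1}^{j-l}\Big(1+\frac1{2r}\Big),\qquad b_i=a_{j+1-i}.$$

Note that $a_ib_i\le1/4$. Put $s_i=i-\frac34$ and $\sigma_i^2=1/s_i+1/(j-s_i)$. For $r\ge1$,

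$$\Big(1-\frac1{2r}\Big)^{-2}\le\frac{r+1/4}{r-3/4},\qquad\Big(1+\frac1{2r}\Big)^2\le\frac{r+3/4}{r-1/4}.$$

So for $l<i$,

$$1\le\frac{a_l^2}{a_i^2}\le\frac{s_i(j-s_l)}{s_l(j-s_i)}=1+q,\qquad q=\frac{j(i-l)}{s_l(j-s_i)}.$$

Since $\sqrt{1+q}-1\le q/\sqrt{1+q}=(i-l)\sigma_i\sigma_l$, we obtain $|a_l/a_i-1|\le|i-l|\sigma_i\sigma_l$. This also holds for $l>i$, because then $0\le1-a_l/a_i\le a_i/a_l-1$.

Therefore $C_j^{-1}=C_j^*\operatorname{diag}(a_ib_i)+E$ with $|E_{li}|\le\frac12\sigma_l\sigma_i$. It follows that

$$\|C_j^{-1}\|\le\frac\pi4+\frac12\sum_{i=1}^j\sigma_i^2\le\frac\pi4+\frac83\log(ej)\le\frac{11}{\pi}\log(ej).\qquad∎$$

## 3. Main result

The algorithm rolls the unit sphere of $\mathbb H$ in the direction of the residual. It obtains the next point of $H$ by central projection.

**Algorithm 3.1.** Choose $\zeta_0\in H$ and $c,\rho>0$, and set $U_0=I$ on $\mathbb H$. For $n\ge0$, compute

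$$\begin{cases}(p_n,t_n)=U_no,\\ \zeta_n=\zeta_0+\rho\,p_n/t_n,\\ g_n=t_nF\zeta_n/\rho,\\ U_{n+1}=U_nR\big(g_n/\|g_n\|,\ \arctan(\lambda_nc\|g_n\|)\big).\end{cases}\tag{3.1}$$

Stop if $F\zeta_n=0$. Here $\lambda_n\in[\frac12,1]$ is any number for which $t_{n+1}\ne0$. Since $t_n\ne0$, at most one value is excluded.

The first step is Mann's step $\zeta_1=\zeta_0-\lambda_0cF\zeta_0$. Step $n$ takes one evaluation of $S$ and $O(n+1)$ vector operations, with $U_n$ stored as a product of rotations.

**Definition 3.1.** Let $M$ be linear with $\|M\|\le1$, and let $c>0$. The mapping $S$ is *$(M,c)$-demimetric at $\zeta^*$* if

$$\langle\zeta-\zeta^*,MF\zeta\rangle\ge c\|F\zeta\|^2\quad\text{for all }\zeta\in H.\tag{3.2}$$

This implies $S\zeta^*=\zeta^*$. The mapping satisfies the *error bound* with constant $\tau$ if

$$\|\zeta-\zeta^*\|\le\tau\|F\zeta\|\quad\text{for all }\zeta\in H.\tag{3.3}$$

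When both conditions hold, we put $\kappa=\tau/c$. Comparing them at a point with $F\zeta\ne0$ gives $\kappa\ge1$.

If $M$ is positive and boundedly invertible, (3.2) is (1.4) up to the value of the constant. For indefinite $M$, the Hilbert norm on the right side is essential. With $M=-I$, the literal form of (1.4) holds whenever $\|F\zeta\|\ge2\|\zeta-\zeta^*\|/(1-\xi)$, whatever the direction of $F\zeta$.

**Example 3.1.** (a) Suppose that some invertible $G$, with $G-I$ of finite rank, makes $I-GF$ satisfy (1.4) for a positive invertible operator $P$. Then $S$ satisfies (3.2) with $M=PG/\|PG\|$, and $\delta(M)<\infty$. Neither $G$ nor $P$ has to be known.

(b) Let $\Phi$ have an $L$-Lipschitz gradient and a critical point $\zeta^*$. Suppose it is $\mu$-strongly concave along an unknown $k$-dimensional subspace $V$ and $\mu$-strongly convex along $V^\perp$. Let $M=I-2P_V$, where $P_V$ is the orthogonal projection. Then $M\nabla\Phi$ is $\mu$-strongly monotone. So $S=I-\nabla\Phi$ satisfies (3.2) and (3.3) with $c=\mu/L^2$, $\tau=1/\mu$ and $\delta(M)\le2k$.

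We now introduce the potential. Let $U$ be an orthogonal operator on $\mathbb H$ with $U-I$ of finite rank. For $h\in H$, write $Uh=(Q_Uh,\langle r_U,h\rangle)$. For $w\in H$, define

$$\Psi(U,w)=\operatorname{tr}(M^*(Q_U-I))-\langle w,Mr_U\rangle.$$

**Lemma 3.1.** *Let $\|M\|\le1$ and $\|w\|,\|w'\|\le1$.*

(i) *$\Psi(I,w)=0$ and $\Psi(U,w)\le\delta(M)+1$.*

(ii) *$|\Psi(U,w)-\Psi(U,w')|\le2$.*

(iii) *If $Uo=(p,t)$, $v\in H$ is a unit vector and $\theta\in\mathbb R$, then*

$$\Psi(UR(v,\theta),w)-\Psi(U,w)\ge\langle p-tw,Mv\rangle\sin\theta-\sqrt2\,(1-\cos\theta).$$

*Proof.* We have $\|Q_U\|\le1$ and $\|r_U\|\le1$, and $Q_U-I$ has finite rank. This gives (i) and (ii).

For (iii), define $E:\mathbb H\to H$ by $E(h,s)=h-sw$. Then $\|E\|\le\sqrt2$ and

$$\Psi(U,w)=\operatorname{tr}\big(M^*(EU|_H-I)\big).$$

On $H$, the rotation acts by $R(v,\theta)h=h+\langle v,h\rangle(\sin\theta\,o-(1-\cos\theta)v)$. Since $\operatorname{tr}(M^*(a\otimes v))=\langle a,Mv\rangle$, the increment of $\Psi$ equals

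$$\sin\theta\,\langle EUo,Mv\rangle-(1-\cos\theta)\langle EUv,Mv\rangle.$$

Finally, $EUo=p-tw$ and $|\langle EUv,Mv\rangle|\le\sqrt2$. ∎

**Theorem 3.1.** *Let $S$ be $(M,c)$-demimetric at $\zeta^*$, with $\delta(M)<\infty$, and let $\rho\ge\|\zeta_0-\zeta^*\|$. Then Algorithm 3.1 satisfies*

$$\sum_{n\ge0}\frac{\|\zeta_n-S\zeta_n\|^2}{\rho^2+\|\zeta_n-\zeta_0\|^2}\le\frac{6(\delta(M)+1)}{c^2}.\tag{3.4}$$

*In particular, one of the first $N$ iterates has relative residual*

$$\frac{\|F\zeta_n\|}{\sqrt{\rho^2+\|\zeta_n-\zeta_0\|^2}}\le\frac1c\sqrt{\frac{6(\delta(M)+1)}{N}}.\tag{3.5}$$

*Suppose also that $\liminf_{\|\zeta\|\to\infty}\|F\zeta\|/\|\zeta\|>0$. Then $\{\zeta_n\}$ is bounded and $\sum_n\|F\zeta_n\|^2<\infty$. If, in addition, $F$ is demiclosed at the origin, every weak cluster point is a fixed point.*

*Proof.* Put $w=(\zeta^*-\zeta_0)/\rho$, $v_n=g_n/\|g_n\|$ and $a_n=c\|g_n\|$. We have $p_n-t_nw=t_n(\zeta_n-\zeta^*)/\rho$. So (3.2) gives, for either sign of $t_n$,

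$$\langle p_n-t_nw,Mg_n\rangle=\frac{t_n^2}{\rho^2}\langle\zeta_n-\zeta^*,MF\zeta_n\rangle\ge c\|g_n\|^2.$$

Thus $a_n\le\langle p_n-t_nw,Mv_n\rangle\le\sqrt2$. The angle $\theta_n=\arctan(\lambda_na_n)$ therefore satisfies $\cos\theta_n\ge1/\sqrt3$. Using Lemma 3.1(iii) and $\sec\theta-1\le\frac12\tan^2\theta$, we obtain

$$\begin{aligned}\Psi(U_{n+1},w)-\Psi(U_n,w)&\ge\cos\theta_n\big(a_n\tan\theta_n-\sqrt2(\sec\theta_n-1)\big)\\&\ge\frac{a_n^2}{\sqrt3}\Big(\lambda_n-\frac{\lambda_n^2}{\sqrt2}\Big)\ge\frac{a_n^2}{6}.\end{aligned}$$

Summation and Lemma 3.1(i) give $\sum_na_n^2\le6(\delta(M)+1)$. Since $\|p_n\|^2+t_n^2=1$, we have $\rho^2/t_n^2=\rho^2+\|\zeta_n-\zeta_0\|^2$. This proves (3.4) and (3.5).

Under the growth condition, an unbounded subsequence would keep the terms of (3.4) away from zero. Hence the sequence is bounded, and the remaining assertions follow from (3.4). ∎

**Remark 3.1.** Under (3.2) alone, in infinite dimension, no deterministic method has a uniform guarantee for the absolute residual. For orthonormal $a,b$, let $F\zeta=(\langle\zeta,a\rangle+1)b$. Let $M$ exchange $a$ and $b$ and fix their orthogonal complement. Then (3.2) holds with $c=1$ and $\zeta^*=-a$, and $M$ is self-adjoint with one negative eigenvalue. Given a method and an integer $N$, answer its first $N$ requests by $b$. Then choose $a$ orthogonal to $b$ and to all requested points. All $N$ residuals have norm one.

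Under the error bound, we move the centre of the sphere and shrink its radius while keeping the accumulated rotation.

**Algorithm 3.2.** Choose $\varphi_0\in H$, $\tau>0$ and $\kappa\ge1$. Set $U_0=I$ and $\theta=\arcsin(1/(6\kappa))$. For $n\ge0$, stop if $F\varphi_n=0$. Otherwise compute

$$\begin{cases}\rho_n=\tau\|F\varphi_n\|,\quad(p_n,t_n)=U_no,\\ s_n=\sigma_n\max\{|t_n|,1/(40\kappa)\},\\ \zeta_n=\varphi_n+\rho_np_n/s_n,\end{cases}\tag{3.6}$$

where $\sigma_n=1$ if $t_n\ge0$ and $\sigma_n=-1$ otherwise.

- If $\|F\zeta_n\|\le\frac12\|F\varphi_n\|$, set $\varphi_{n+1}=\zeta_n$ and $U_{n+1}=U_n$.
- Otherwise, set $\varphi_{n+1}=\varphi_n$ and $U_{n+1}=U_nR(\sigma_nF\zeta_n/\|F\zeta_n\|,\theta)$.

**Theorem 3.2.** *Suppose that (3.2) and (3.3) hold, that $\delta(M)<\infty$, and that $\kappa=\tau/c$. Then Algorithm 3.2 satisfies*

$$\|F\varphi_n\|\le2^{\frac{\delta(M)+1}{2}-\frac{n}{101\kappa^2}}\,\|F\varphi_0\|.\tag{3.7}$$

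*Unless it stops at $\zeta^*$, both $\{\varphi_n\}$ and $\{\zeta_n\}$ converge strongly to $\zeta^*$ at a linear rate. For $\varepsilon\le1/2$, it reaches $\|F\varphi_n\|\le\varepsilon\|F\varphi_0\|$ within*

$$O\big(\kappa^2(\delta(M)+\log(1/\varepsilon))\big)$$

*evaluations, with an absolute constant. It suffices that (3.2) and (3.3) hold at $\varphi_0$ and on the closed ball of radius $41\kappa\tau\|F\varphi_0\|$ about $\zeta^*$.*

*Proof.* Put $w_n=(\zeta^*-\varphi_n)/\rho_n$. If (3.3) holds at $\varphi_n$, then $\|w_n\|\le1$ and

$$\|\zeta_n-\zeta^*\|\le(40\kappa+1)\rho_n\le41\kappa\rho_0.\tag{3.8}$$

By induction, all points lie in the stated ball. Write $\Psi_n=\Psi(U_n,w_n)$. We consider the two kinds of step.

**Case 1.** The centre moves. Then $\Psi_{n+1}\ge\Psi_n-2$ by Lemma 3.1(ii).

**Case 2.** The sphere rotates. Put $f=F\zeta_n$ and $v=\sigma_nf/\|f\|$. Then $\rho_n<2\tau\|f\|$, and (3.3) gives

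$$\|\zeta_n-\varphi_n\|\le\tau\|f\|+\rho_n<3\tau\|f\|.$$

Since $s_n^2+\|p_n\|^2\ge1$,

$$\frac{\rho_n^2}{s_n^2}\le\rho_n^2+\|\zeta_n-\varphi_n\|^2<13\tau^2\|f\|^2.$$

Moreover, $p_n-s_nw_n=s_n(\zeta_n-\zeta^*)/\rho_n$ and $|t_n-s_n|\le1/(40\kappa)$. From (3.2),

$$\langle p_n-t_nw_n,Mv\rangle\ge\frac{c|s_n|\|f\|}{\rho_n}-\frac1{40\kappa}\ge\frac1{\sqrt{13}\,\kappa}-\frac1{40\kappa}\ge\frac1{4\kappa}.$$

As $1-\cos\theta\le1/(71\kappa^2)$, Lemma 3.1(iii) yields

$$\Psi_{n+1}-\Psi_n\ge\frac1{24\kappa^2}-\frac{\sqrt2}{71\kappa^2}\ge\frac1{50\kappa^2}.$$

Suppose the centre moves $j$ times during the first $n$ steps. The two cases and Lemma 3.1(i) give

$$\frac{n-j}{50\kappa^2}-2j\le\delta(M)+1.$$

Hence $n\le50\kappa^2(\delta(M)+1)+101\kappa^2j$. Each move at least halves the residual, which proves (3.7). Strong convergence follows from (3.3) and (3.8). ∎

**Corollary 3.1.** *Let $S_0,\dots,S_{N-1}$ be $(M,c)$-demimetric at the same point $\zeta^*$, with $\delta(M)<\infty$. Suppose that $\|\zeta-\zeta^*\|\le\tau\max_i\|\zeta-S_i\zeta\|$ for all $\zeta$. Then Theorem 3.2 holds for their common fixed point problem, with $N$ evaluations per step.*

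*Proof.* Let $S\zeta=S_i\zeta$ for an index $i$ with the largest residual. This mapping satisfies (3.2) and (3.3). ∎

When $M$ is positive and invertible, one of the $S_i$ may be the operator (1.3), as in [5].

**Corollary 3.2.** *Suppose that (3.2) and (3.3) hold with $M=P+K$, where $P$ is positive and $K$ is compact. Run Algorithm 3.2 with $2\kappa$ in place of $\kappa$. Then $\|F\varphi_n\|\le C\,2^{-n/(404\kappa^2)}\|F\varphi_0\|$, where $C$ depends only on $K$ and $\kappa$.*

*Proof.* Choose $K'$ of finite rank with $\|K-K'\|\le1/(3\kappa)$, and put $M'=\frac34(P+K')$. Then $\|M'\|\le1$ and $\delta(M')\le2\|K'\|_1$. By (3.3), $S$ is $(M',c/2)$-demimetric at $\zeta^*$. Apply Theorem 3.2. ∎

**Example 3.2.** Let $T=T_0+K$, where $T_0$ has spectral radius less than one, $K$ is compact and $I-T$ is invertible. Put

$$P=\sum_{j\ge0}(T_0^*)^jT_0^j,\qquad M_1=P(I-T_0)(I-T)^{-1}=P+PK(I-T)^{-1}.$$

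From $P-T_0^*PT_0=I$ we get $\langle h,M_1(I-T)h\rangle\ge\frac12\|h\|^2$. Now let $S$ be any mapping with

$$\|S\zeta-\zeta^*-T(\zeta-\zeta^*)\|\le\frac{\|\zeta-\zeta^*\|}{4\|M_1\|}.$$

Then $\langle\zeta-\zeta^*,M_1F\zeta\rangle\ge\frac14\|\zeta-\zeta^*\|^2$ and $\|F\zeta\|=O(\|\zeta-\zeta^*\|)$. So Corollary 3.2 applies with $M=M_1/\|M_1\|$. Its local form applies near every fixed point at which $S$ has such a Fréchet derivative $T$, however unstable that point is.

We turn to optimality. From now on $H$ is infinite-dimensional. A *deterministic method* starts at $0$ and chooses each evaluation point as an arbitrary function of the previous answers and of the class parameters. Its output counts as an evaluation point.

Let $\mathcal C(\kappa)$ consist of the continuous mappings that satisfy (3.2) for some $M$, with $c=1/\kappa$ and $\|\zeta^*\|=1$, and for which $\|F\zeta\|=\|\zeta-\zeta^*\|$ everywhere. Thus $\tau=1$. We use a resisting oracle in the manner of [19]. Let $e_i$ be the coordinate vectors and $\Pi_j$ the projection onto the first $j$ coordinates.

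**Lemma 3.2.** *Let $B$ be a real matrix of order $\ell+1$ with $\|B\|\le1$. Let $b$ be a unit vector with $b_{\ell+1}\ne0$, and let $0<\alpha\le1$. Assume that $\|By\|\ge\alpha\|y\|$ for all $y$, and that*

$$\|\Pi_jB(y-b)\|\ge\alpha\|y-b\|\quad\text{for }1\le j\le\ell\text{ and }y\in\operatorname{ran}\Pi_{j-1}.\tag{3.9}$$

*Let $m=\lfloor(\alpha\kappa/7)^2\rfloor\ge1$. For every deterministic method there are orthonormal vectors $a_1,\dots,a_{\ell+1}$ and a mapping $S\in\mathcal C(\kappa)$ with these properties:*

(i) *$\zeta^*=\sum_ib_ia_i$;*

(ii) *$M^*$ has matrix $B$ in the vectors $a_i$ and is the identity on their orthogonal complement;*

(iii) *the first $\ell m$ evaluation points are orthogonal to $a_{\ell+1}$.*

*Proof.* We may assume that the method evaluates $\ell m$ distinct points. Divide them into $\ell$ consecutive blocks of length $m$. Call a unit vector *new* if it is orthogonal to all points requested and all vectors chosen so far.

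After the $t$-th request, choose a new vector $\omega_t$. At the end of block $j$, choose another new vector $\eta_j$ and put

$$a_j=\frac1{\sqrt{2m}}\sum_{t\in\text{block }j}\omega_t+\frac1{\sqrt2}\eta_j.$$

After the last block, choose $a_{\ell+1}$ new. Define $\zeta^*$ and $M$ by (i) and (ii). Property (iii) is immediate.

Consider the $t$-th request $\zeta$, lying in block $j$. Let $V$ be the span of the points requested up to and including $\zeta$ and of the vectors chosen before $\omega_t$. The coordinates $x_i=\langle\zeta,a_i\rangle$ are already determined, and they vanish for $i>j$. Put

$$\zeta_\perp=\zeta-\sum_ix_ia_i,\qquad\gamma=B(x-b)-x.$$

Then $M^*(\zeta-\zeta^*)=\zeta+\sum_i\gamma_ia_i$. Let $q$ be the projection of this vector onto $V+\mathbb R\omega_t$. Both $q$ and $\|\zeta-\zeta^*\|$ are determined at this time, because all later vectors are new. We answer

$$F\zeta=\|\zeta-\zeta^*\|\,q/\|q\|.$$

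Condition (3.2) holds strictly at $\zeta$ once we show that $\|q\|>\|\zeta-\zeta^*\|/\kappa$.

Put $h=\zeta+\sum_{i\le j}\gamma_ia_i$, and let $P_V$ be the projection onto $V$. Then

$$\|h\|^2\le\|P_Vh\|^2+\gamma_j^2,\qquad\|q\|^2=\|P_Vh\|^2+\frac{\gamma_j^2}{2m}\ge\frac{\|h\|^2}{2m}.$$

On the other hand,

$$\|h\|^2=\|\zeta_\perp\|^2+\|\Pi_jB(x-b)\|^2.$$

Since $\langle\zeta_\perp,\eta_j\rangle=-x_j/\sqrt2$, we have $|x_j|\le\sqrt2\|h\|$. Applying (3.9) to $y=x-x_je_j$ gives $\alpha\|y-b\|\le(1+\sqrt2)\|h\|$. Hence

$$\|\zeta-\zeta^*\|\le\|\zeta_\perp\|+|x_j|+\|y-b\|\le\frac{2(1+\sqrt2)}{\alpha}\|h\|<\frac{7\sqrt m}{\alpha}\|q\|\le\kappa\|q\|.$$

It remains to define $F$ elsewhere. For $\zeta\ne\zeta^*$, consider the convex cone

$$\{u:\ \langle M^*(\zeta-\zeta^*),u\rangle>\kappa^{-1}\|\zeta-\zeta^*\|\|u\|\}.$$

It contains $M^*(\zeta-\zeta^*)$, because $\alpha>1/\kappa$. It also contains each answer when $\zeta$ is close enough to the corresponding request.

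On small disjoint balls about the requests, interpolate continuously between the answer and $M^*(\zeta-\zeta^*)$ by convex combinations. Outside these balls, use $M^*(\zeta-\zeta^*)$. Normalize the resulting field to length $\|\zeta-\zeta^*\|$ and put $F\zeta^*=0$. Then $S=I-F$ belongs to $\mathcal C(\kappa)$ and agrees with all the answers. ∎

**Theorem 3.3.** *Fix a deterministic method and integers $d\ge2$, $k\ge1$ and $\ell\ge1$.*

(i) *If $\kappa\ge7$, there is $S\in\mathcal C(\kappa)$ with $\delta(M)\le d$ for which the first $(d-1)\lfloor\kappa^2/49\rfloor$ evaluation points satisfy $\|F\zeta\|=\sqrt{1+\|\zeta\|^2}$.*

(ii) *If $\kappa\ge77\log(ek)$, there is $S\in\mathcal C(\kappa)$, with $M$ self-adjoint and having exactly $k$ negative eigenvalues, for which the same equality holds at the first*

$$(2k-1)\Big\lfloor\Big(\frac{\kappa}{77\log(ek)}\Big)^2\Big\rfloor$$

*evaluation points.*

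(iii) *If $\kappa\ge10$, there is $S\in\mathcal C(\kappa)$ with $M=I$ for which the first $\ell\lfloor\kappa^2/98\rfloor$ evaluation points satisfy $\|F\zeta\|\ge2^{-\ell/2}$.*

*Proof.* We apply Lemma 3.2 three times.

(i) Let $B$ be the cyclic shift of order $d$, with $Be_i=e_{i+1}$ for $i<d$ and $Be_d=e_1$. Take $b=e_d$. Then (3.9) holds with $\alpha=1$. Lemma 2.1(ii) gives $\delta(M)\le\frac12\|B-I\|_2^2=d$. The evaluation points are orthogonal to $\zeta^*$, which gives the stated equality.

(ii) For $0\le i,l\le2k-1$, put

$$B_{il}=\frac{2(-1)^l}{\pi(i-l)}\ \text{ if }i-l\text{ is odd},\qquad B_{il}=0\ \text{ otherwise}.$$

This matrix is symmetric. When its indices are grouped by parity, its diagonal blocks vanish and its other blocks are $C_k/\pi$ and $C_k^*/\pi$. So it has exactly $k$ negative eigenvalues. By Lemma 2.2, its singular values lie in $[\alpha,1]$, where $\alpha=1/(11\log(ek))$.

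The submatrix with rows $1,\dots,j$ and columns $0,\dots,j-1$ splits by parity into $C_{\lceil j/2\rceil}/\pi$ and $-C_{\lfloor j/2\rfloor}/\pi$. Order the coordinates as $1,\dots,2k-1,0$ and take $b=e_0$. Then Lemma 2.2 gives (3.9), and we conclude as in (i).

(iii) Take $B=I$, $b_j=2^{-j/2}$ for $j\le\ell$, and $b_{\ell+1}=2^{-\ell/2}$. For $j\le\ell$ we have $\sum_{i>j}b_i^2=b_j^2$, so (3.9) holds with $\alpha=1/\sqrt2$. Every evaluation point is at distance at least $b_{\ell+1}$ from $\zeta^*$. ∎

A lower bound of the order in (iii) is known for $M=I$ [20]. We included this case because it follows from the same lemma.

**Corollary 3.3.** *Let $H$ be infinite-dimensional, $\Delta\ge0$, $\kappa\ge10$ and $0<\varepsilon\le1/2$. Consider the mappings satisfying (3.2) and (3.3) with $\delta(M)\le\Delta$. The optimal worst-case number of evaluations with which a deterministic method reduces the residual by the factor $\varepsilon$ is*

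$$\Theta\big(\kappa^2(\Delta+\log(1/\varepsilon))\big).$$

*Under (3.2) alone, the bound (3.5) is optimal up to an absolute constant whenever $N\ge\max\{\Delta,1\}$.*

*Proof.* Rescaling $F$ lets us prescribe either $c$ or $\tau$. For the first assertion, the upper bound is Theorem 3.2. For the lower bound, use Theorem 3.3(iii) with $\ell=\lfloor\log_2(1/\varepsilon)\rfloor$ and, when $\Delta\ge2$, Theorem 3.3(i) with $d=\lfloor\Delta\rfloor$.

For the second assertion, take $\zeta_0=0$ and $\rho=1$. If $\Delta\ge2$, use part (i) with $d=\lfloor\Delta\rfloor$ and $\kappa^2=49\lceil N/(d-1)\rceil$. The first $N$ relative residuals equal one, while $c=1/\kappa$ is of order $\sqrt{(\Delta+1)/N}$.

If $\Delta<2$, use part (iii) with $\ell=1$ and $\kappa=10\sqrt N$. Since $\|\zeta\|\le1+\|F\zeta\|$ and $\|F\zeta\|\ge2^{-1/2}$, the first $N$ relative residuals exceed $1/3$. ∎

## 4. Numerical example

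A one-dimensional example shows how Algorithm 3.1 reaches a repelling fixed point. Let $H=\mathbb R$ and $F_\pm\zeta=\pm(\zeta-1)$. Then (3.2) holds with $\zeta^*=1$, $c=1$ and $M=\pm1$. Take $\zeta_0=0$, $\rho=1$ and $\lambda_n=1/\sqrt2$ in both cases.

Writing $U_no=(\sin\phi_n,\cos\phi_n)$, we reduce (3.1) to

$$\zeta_n=\tan\phi_n,\qquad\phi_{n+1}=\phi_n\mp\arctan\big(\sin(\phi_n-\pi/4)\big),\qquad\phi_0=0.$$

**Table 1.** Iterates to three decimals. Mann's iteration uses the step $1/\sqrt2$.

| $n$ | Algorithm 3.1, $F_+$ | Algorithm 3.1, $F_-$ | Mann (1.2), $F_-$ |
|---|---|---|---|
| 0 | 0.000 | 0.000 | 0.000 |
| 1 | 0.707 | −0.707 | −0.707 |
| 2 | 0.995 | −5.585 | −1.914 |
| 3 | 1.000 | 1.788 | −3.975 |
| 4 | 1.000 | 1.020 | −7.493 |
| 5 | 1.000 | 1.000 | −13.498 |

For $F_-$, both methods first move away from the solution. The point on the sphere then crosses the equator, which reverses the sign in front of the residual. From then on the solution attracts the iterates.

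## 5. Conclusions

Fixed points of demimetric mappings can be computed when the operator $M$ is unknown and not positive, provided its defect is finite. Under an error bound, with known constants and $\kappa\ge10$, the deterministic complexity in infinite dimension is $\Theta(\kappa^2(\delta(M)+\log(1/\varepsilon)))$.

The error bound forces uniqueness. For nonunique solutions we prove residual estimates and, under growth and demiclosedness, that weak cluster points are solutions. We do not prove convergence of the whole sequence in that case, so our results do not replace viscosity theorems for positive $M$. We also leave open whether the same complexity is attainable with bounded memory, and whether randomization can improve it.

## Use of AI tools declaration

This article was written by an AI system.
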